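# Long-term Clustering under Exclusivity Attacks: The Sybil Threshold of k-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

In an exclusivity attack, a firm feeds false data to a shared model so that its competitors are misled while it still learns the correct model. We determine how many Sybil identities such an attack on $k$-means needs in order to succeed on every input, in the continuous protocol of Gafni and Tennenholtz.

Fix $k\ge2$ and the dimension $d$, and suppose there are at most $N$ true points. The answer is $\Theta(N)$, except for 2-means on the line, where it is $\Theta(\log\log N)$. The lower bounds hold against all deterministic strategies, so no fixed number of identities suffices on unbounded data. We assume real-valued data, exact inference, exactly optimal centers with lexicographic tie-breaking, and $k$ distinct points in the first update. An attacker's update may contain any number of points.

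## 1 The Work in Context

### 1.1 Sharing Data for Clustering

Firms that pool their data obtain a better model, but each would prefer to be the only one that has it. Gafni and Tennenholtz [5] study this conflict when data arrives over time and a ledger republishes the model after every update. A firm with $\ell$ identities can make $\ell$ updates in a row. They call an algorithm *vulnerable\** if some strategy always leaves the others with a wrong model and always lets the attacker infer the right one.

They show that $k$-center and $k$-median are never vulnerable\*, because these algorithms choose their outputs among the input points. Linear regression with $d$ features is vulnerable\* with $d+2$ identities, because repeated probing reveals its sufficient statistics. Their accompanying lower bound covers one family of strategies, the triangulation attacks.

Neither argument decides the case of $k$-means. Its centers are averages, so they respond to probing as regression coefficients do. But they also depend on a discrete choice of partition, which a lie may have changed.

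### 1.2 Undoing a Lie

One might expect that an attacker must examine nearly optimal partitions one at a time. In fact, it can sometimes make the ledger compare them on its behalf.

**Example 1.** Let $k=2$, and let the true points $x_1,x_2,x_3$ have mean $0$ and lie very close to $-1,0,1$. The true clustering isolates whichever of $x_1,x_3$ is farther from $0$. Suppose the attacker adds $W$ copies of each of $-1,0,1$. The ledger now compares $|x_1|+W$ with $|x_3|+W$. It therefore makes the correct choice, however close the contest is.

For 2-means on the line, this idea lets one output settle any number of close contests. The main step of our linear lower bound shows that, in every other case, suitable data prevents such a comparison.

### 1.3 Our Results

Let $\ell^*_{k,d}(N)$ be the least number of identities that makes $k$-means in $\mathbb R^d$ vulnerable\* on inputs with at most $N$ true points, in the model of Section 2.

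- For all $k\ge2$ and $d\ge 1$, we give an attack with $8(d+1)N+2$ identities (Theorem 1).
- Unless $(k,d)=(2,1)$, every attack needs $\Omega(N/(dk^2))$ identities for large $N$. Two updates by one truthful firm already force this (Theorem 2).
- For $(k,d)=(2,1)$, we show that $\Theta(\log\log N)$ identities are sufficient and necessary (Theorems 3 and 4).
- Without a bound on the data, $k$-means with $k\geq 2$ is not vulnerable\* for any number of identities (Corollary 1).

| | $d=1$ | $d\ge2$ |
|---|---|---|
| $k=2$ | $\Theta(\log\log N)$ | $\Theta(N)$ |
| $k\ge3$ | $\Theta(N)$ | $\Theta(N)$ |

*Table 1: The threshold $\ell^*_{k,d}(N)$ for fixed $k$ and $d$.*

The case $k=1$ is the average, which [5, Example 1] attacks with a constant number of probes. Our results show that such attacks cannot be extended even to a second center. Related work is discussed in Appendix A.

## 2 Model and Vulnerability Notions

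We use the continuous protocol of [5], with one attacker and at least one truthful agent. Updates are finite multisets in $\mathbb R^d$, and $+$ denotes multiset union.

A *nature-input* is a nonempty sequence of factual updates, each addressed to an agent. Each factual update opens a *phase*. A truthful agent passes its update to the ledger, while the attacker receives its own privately. In either case, the attacker may then send up to $\ell$ ledger updates of any size. After every ledger update, the algorithm's output on the whole ledger is published.

The attacker's *observed history* consists of its factual updates, its ledger updates and the outputs. A strategy is a function of this history.

**Definition 1.** The $k$-means algorithm maps a multiset $S$ with at least $k$ distinct points to a set $C$ of $k$ centers minimizing
$$\operatorname{cost}(S,C)=\sum_{x\in S}\min_{c\in C}|x-c|^2 .$$
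Among the minimizers it returns the one whose sorted list of centers is lexicographically first. The minimum cost is denoted $\mathrm{OPT}_k(S)$.

Only Theorem 3 uses this particular rule. The other results hold for any fixed order on center sets. Throughout, $k\ge2$ and the first factual update contains $k$ distinct points. This parallels the full-rank assumption for regression in [5].

**Definition 2** ([5]). An algorithm is *$\ell$-NCC-vulnerable\** on a class of nature-inputs if some strategy satisfies the following.

- **(i\*)** On every input in the class, the last output differs from the last output under truthful play.
- **(ii)** Two inputs in the class with the same observed history under the strategy also have the same observed history under truthful play.

We write $\ell^*_{k,d}(N)$ for the least such $\ell$ on the inputs with at most $N$ factual points in total. The strategy may depend on $N$.

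We write $X$ for the factual points so far, and call the output on $X$ the *true output*. A partition $\pi$ of $S$ with cluster sizes $n_a$ and centroids $c_a$ has *value* $V_\pi=\sum_a n_a|c_a|^2$ and cost $\sum_{x\in S}|x|^2-V_\pi$. The optimal center sets are the centroid sets of the $k$-partitions of maximum value.

If we add $\xi$ to a point of cluster $a$ and subtract it from a point of cluster $b\neq a$, the value changes by
$$2(c_a-c_b)\cdot\xi+\gamma_{ab}|\xi|^2,\qquad \gamma_{ab}=1/n_a+1/n_b. \tag{1}$$
Merging the two clusters raises the cost by $m_{ab}=|c_a-c_b|^2/\gamma_{ab}$.

**Lemma 1.** *Let $S$ have at most $T$ points, at least $k$ of them distinct. In an optimal $k$-partition the centroids are distinct, and for all $a\ne b$:*

*(a) every $x$ in cluster $a$ satisfies $|x-c_b|-|x-c_a|\ge|c_a-c_b|/(4T)$;*

*(b) every point of $S$ is within $2\sqrt{m_{ab}}\le\sqrt T\,|c_a-c_b|$ of its own centroid.*

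The proof is in Appendix B. By (a), optimal clusters lie in the open Voronoi cells of their centroids.

## 3 $k$-Means and a Linear Number of Identities

### 3.1 Probing Attacks

Our attacks use two operations, established in Appendix B.

**Lemma 2.** *Suppose the attacker knows the current output and an upper bound on the size of the ledger. With one update it can do either of the following.*

- ***Steer:*** *given distinct $z_1,\dots,z_k$ and $\eta>0$, obtain an output with $|c_a-z_a|<\eta$ for all $a$.*
- ***Measure:*** *learn the size and sum of each cluster of the current output.*

> **Strategy Template 1: a probing attack.** In each phase:
>
> 1. If a factual update was received, pass it to the ledger.
> 2. Determine the true output, using further updates.
> 3. Steer the output to a place different from the true output.

A probing attack satisfies (i\*) by step 3. It satisfies (ii) because the attacker recognizes the start of each phase and learns the true output in each, so it can write down its truthful history.

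During step 2 the ledger is $X+A$, where $A$ is the known multiset of *fake* points. A measurement therefore gives the size and sum of the factual part of every cluster. By Lemma 1(b), the attacker also knows a ball containing the ledger. Finally, it knows the first true output, whose two closest centers are at some distance $g_0>0$.

**Theorem 1.** *For $k\ge2$ and $d\ge1$, we have $\ell^*_{k,d}(N)\le 8(d+1)N+2$.*

*Proof.* We divide $X$ into blocks too small for an optimal partition to split, and learn the size and sum of each.

**Separation.** Take an optimal partition of $X$ whose closest centroids are at distance $g$. Delete one of these two centroids. By Lemma 1(b), all of $X$ lies within $r=(\sqrt N+1)g$ of the remaining $k-1$.

The first factual update therefore has optimal cost at most $Nr^2$. So each of its $k$ centers lies within $(\sqrt N+1)r\le4Ng$ of one of those $k-1$ points, and $g_0\le8Ng$. By Lemma 1(a), points in different clusters are at distance at least $g/(4N)\ge\delta:=g_0/(32N^2)$.

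**Sweeping a direction.** Fix a unit vector $u$ and $\eta>0$. For an integer $t$, steer two centers very close to $(3\eta t\pm1)u$ and the others far away, and then measure. This gives the size and sum of a multiset $X_t\subseteq X$ that contains every point with $u\cdot x<3\eta t-\eta$ and none with $u\cdot x>3\eta t+\eta$.

We query each $t$ at most once. The multisets obtained are nested, so they divide $X$ into blocks of known sizes and sums. Initially $X$ is a single unmarked block, whose size and sum we measure.

Take an unmarked block, with mean projection $m$ on $u$. Query the largest $t$ with $3\eta t+\eta<m$ and the smallest $t$ with $3\eta t-\eta>m$. If neither query splits the block, all its projections lie in $[m-5\eta,m+5\eta]$, and we mark it. Parts of a marked block remain marked.

There are at most $N-1$ splitting steps and $N$ marking steps. So at most $8N$ updates produce blocks of width at most $10\eta$ in direction $u$.

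**Choosing the direction.** First sweep the $d$ axes. This gives a known grid $Y$ of at most $N^d$ points, such that each point of $X$ is within $10\eta\sqrt d$ of $Y$.

A union bound over a random direction gives $\beta=\beta(N,d)>0$ and a unit vector $u$ with $|u\cdot(y-y')|\ge\beta|y-y'|$ for all $y,y'\in Y$. Sweep this $u$. Each resulting block has diameter at most
$$20\eta\sqrt d+(10\eta+20\eta\sqrt d)/\beta,$$
which is less than $\delta$ if $\eta$ was chosen small enough.

Every optimal cluster is now a union of blocks. The attacker evaluates all partitions of the blocks and applies the tie-breaking rule. Steps 1 and 3 take two more updates. ∎

### 3.2 Tied Bodies and the Lower Bound

**Theorem 2.** *There is an absolute constant $c>0$ such that, if $k\ge2$ and $(k,d)\ne(2,1)$, then $\ell^*_{k,d}(N)\ge cN/(dk^2)$ for all $N\ge N_0(k,d)$.*

We build data with many tied optimal partitions, each controlled by its own parameter. We then answer the attacker so that each output uses up only a few parameters. Let $\kappa=2$ if $d\ge2$, and $\kappa=3$ if $d=1$, so that $\kappa\le k$.

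**Definition 3.** A *tied body* is a family $B(y)$ of $n$ labeled points, with parameters $y=(y_j)_{j\in J}$ and $y_j\in\mathbb R^{\max(d,2)}$, of the following form.

- Each $y_j$ acts linearly on one or two designated pairs of points, moving the two points of a pair by opposite vectors. A partition *cuts* $j$ if it separates one of these pairs.
- A set $Z$ of $\kappa$ distinct points, the *anchors*, does not move.
- Each $j$ has a $\kappa$-partition $\pi_j$ whose value is a strictly convex quadratic $g_j(y_j)$. All the $g_j(0)$ equal one number $v$, and $v>\min g_j$.

Let $\Gamma_j$ be the ellipsoid $\{g_j=v\}$, and let $\Gamma=\prod_j\Gamma_j$. For a fixed multiset $A$, a partition $\pi$ of $B(y)+A$ *imitates* $j$ at $y$ if $V_\pi=\lambda g_j+\text{const}$ for some $\lambda\neq0$, as a function of $y_j$ with the other parameters fixed.

An imitating partition would let the ledger evaluate $\pi_j$ for the attacker, in the spirit of Example 1. The next lemma, proved in Appendix C, lets us exclude this.

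**Lemma 3.** *For every large multiple $n$ of a suitable absolute constant, there is a tied body with $|J|=\Omega(n)$ and the following properties.*

1. *The $\pi_j$ are distinct optimal partitions of $B(0)$, and no other optimal $\kappa$-partition cuts an index. Also, $\mathrm{OPT}_{\kappa-1}(B(0))-\mathrm{OPT}_\kappa(B(0))>(\kappa-1)\mathrm{OPT}_1(Z)$.*
2. *Every neighborhood of $0$ contains an open set that meets $\Gamma$, on which every partition of $B(y)$ by $k$ open Voronoi cells cuts at most $dk^2$ indices.*
3. *There is $M_0$, depending only on the body, such that the following holds for $y$ near $0$ and all $A$. An optimal $k$-partition of $B(y)+A$ that imitates an index has at least $\kappa$ clusters meeting $B(y)$, and has some $m_{ab}\le M_0$.*
4. *For every $z\in\mathbb R^d$, the body can be moved by an isometry preserving $Z$ so that the following holds for all $y\in\Gamma$ near $0$. If $z\in A$, no optimal $\kappa$-partition of $B(y)+A$ imitates an index.*

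*Proof of Theorem 2.* Fix a strategy satisfying (i\*), and take the largest allowed $n\le N-3k$.

A truthful agent first receives $k-\kappa+1$ translates of $Z$, at mutual distances that are very large in terms of the body and $k$. These contain at least $k$ distinct points. By (i\*), the attacker adds some fake point $z$.

Identify $Z$ with the translate nearest to $z$, and position the body as in property 4. The truthful agent's second update consists of the points of $B(y)$ other than the anchors, for a small $y$ to be chosen. Call the body and the other $k-\kappa$ translates the *groups*.

No optimal cluster of the factual data meets two groups. By the inequality in property 1, the true output consists of $\kappa$ optimal centers for the body and the means of the other groups.

**Claim 1.** *For small $y\in\Gamma$, no optimal partition of the ledger imitates an index, whatever the attacker adds.*

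*Proof.* Suppose one does. By property 3 and Lemma 1(b), every cluster has diameter at most $4\sqrt{M_0}$, so no cluster meets two groups. At least $\kappa$ clusters meet the body, and at least $k-\kappa$ meet the other groups. Both counts are therefore exact, and every cluster meets a group.

The cluster of $z$ meets the body, since otherwise $z$ would be within $4\sqrt{M_0}$ of two translates. The $\kappa$ clusters meeting the body form an optimal partition of their union, and this partition still imitates the index. This contradicts property 4. ∎

**Answering the attacker.** We maintain a set of *live* indices. Every other $y_j$ is frozen at a point of $\Gamma_j$. We also maintain an open set $\Omega$ of live parameter values that meets the product $\Gamma'$ of the live ellipsoids. All values in $\Omega$ give the same observed history so far. Initially every index is live, and $\Omega$ is a sufficiently small set from property 2.

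Consider the next output. The fake multiset is the same throughout $\Omega$, so the values of the finitely many partitions of the ledger are polynomials in the live parameters.

The manifold $\Gamma'$ is connected and real-analytic. A polynomial therefore vanishes either on all of it or on a nowhere dense subset. Choose $y^*\in\Omega\cap\Gamma'$ such that any two values that agree at $y^*$ agree throughout $\Gamma'$.

We claim that all partitions optimal at $y^*$ cut the same live indices. Suppose $\pi$ and $\pi'$ are optimal, and only $\pi$ cuts the live index $j$. Then $V_{\pi'}$ does not depend on $y_j$, so $V_\pi$ is constant as $y_j$ ranges over $\Gamma_j$.

A quadratic that is constant on $\Gamma_j$ has the form $\lambda g_j+\text{const}$. To see this, map $\Gamma_j$ to the unit sphere and compare antipodal points. Here $\lambda\ne0$ by (1), contradicting Claim 1.

Freeze these common indices at their values in $y^*$. There are at most $dk^2$ of them. The partitions optimal at $y^*$ now have constant values and centroids, and all others remain worse nearby. So we can shrink $\Omega$ around $y^*$ to make the output constant.

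**Confounding the attacker.** The second phase has at most $\ell+1$ outputs. If $(\ell+1)dk^2\le|J|-2$, two indices $j,j'$ remain live at its end.

Start from a point of $\Omega\cap\Gamma'$, and move $y_j$ slightly outside $\Gamma_j$. By property 1, $\pi_j$ becomes the unique optimal partition of the body. Moving $y_{j'}$ instead does the same for $\pi_{j'}$. These partitions have different center sets at $0$, by Lemma 1(a), and hence also near $0$.

The two inputs have the same observed history and different true outputs, violating (ii). So $(\ell+1)dk^2>|J|-2=\Omega(N)$. ∎

**Remark 1.** The attacker's uncertainty can be large. Let $k=2$ and $d\ge2$, and suppose $4d(\ell+1)\le|J|/2$. In the polygon of Appendix C.1, two of the surviving partitions differ by a rotation of between $30^\circ$ and $60^\circ$. The corresponding true outputs are at Hausdorff distance more than a seventh of the diameter of the data.

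## 4 2-Means on the Line

On the line, the value of a cut is governed by one number. The ellipsoid $\Gamma_j$ degenerates to two points, and the argument above fails. We now show that the attacker can exploit this.

### 4.1 Level Probes

**Theorem 3.** $\ell^*_{2,1}(N)=O(\log\log N)$.

We implement step 2 of the template. One measurement gives $n=|X|$ and the mean of $X$, which we take as the origin. Write $x_1\le\dots\le x_n$ for the factual points, and put $r_j=\sqrt{j(n-j)}$. For $0<j<n$, define
$$\alpha_j=\sqrt{\frac{n-j}{j}},\qquad t_j=-\frac{x_1+\dots+x_j}{r_j},\qquad \tau=\max_j t_j .$$
The cut after $x_j$ has centroids $-t_j\alpha_j$ and $t_j/\alpha_j$, and value $nt_j^2$. The true output comes from the least $j$ with $t_j=\tau$.

A *level probe* absorbs all earlier lies into a fake data set with $n-1$ tied optimal cuts.

**Lemma 4.** *Given $\Lambda,\beta>0$, one update ensures the following, for some integer $W$ and some $b$ with $|b|\le\beta\Lambda$.*

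*(a) The fake multiset $A$ has $Wn$ points, and its $Wi$ smallest sum to $W(ib-\Lambda r_i)$ for $0\le i\le n$.*

*(b) The optimal center pairs of $A$ are $C_i=\{b-\Lambda\alpha_i,\ b+\Lambda/\alpha_i\}$, for $0<i<n$.*

*(c) The ledger's output is within $\beta\Lambda$ of some $C_i$, and the fake points in its left cluster are exactly the $Wi$ smallest.*

*Proof.* The points $y_i=b+\Lambda(r_{i-1}-r_i)$, for $1\le i\le n$, are increasing because $r_i$ is strictly concave. All cuts of this set $Y$ have the same value, and their center pairs are the $C_i$. By Lemma 1(a), the midpoints of the $C_i$ divide the line into $n$ open intervals, the $i$-th containing $y_i$. Choose $b$ so that no existing fake point is such a midpoint.

In each interval, add copies of one point so that the fake points there number $W$ and have mean $y_i$. The added point tends to $y_i$ as $W\to\infty$, so it lies in the interval for large $W$. This gives (a).

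Both $\operatorname{cost}(A,\cdot)/W$ and $\operatorname{cost}(X+A,\cdot)/W$ converge to $\operatorname{cost}(Y,\cdot)$. The convergence is uniform over bounded center pairs and over all $X$ in the known ball. So for a large $W$ that the attacker can choose, every optimal pair of either multiset is close to some $C_i$ and splits $A$ as $C_i$ does. This gives (c). By (a), these $n-1$ splits of $A$ have centroids $C_i$ and equal values, which gives (b). ∎

*Proof of Theorem 3.* Let $\beta=1/(30n^2)$. Start with $\Lambda=g_0/(2\sqrt n)$. Since $X$ has diameter at least $g_0$, we have $\Lambda\le\max(t_1,t_{n-1})\le\tau$. A *round* consists of a level probe followed by a measurement.

**One round.** Let $C=\{c_1<c_2\}$ be the output after the probe, and let $t_{j^*}=\tau$. The pair $C$ is optimal for $X+A$, and $C_{j^*}$ is optimal for $A$. Hence
$$\operatorname{cost}(X,C)\le\operatorname{cost}(X,C_{j^*})\le\sum_i x_i^2-n\tau^2+n\big((\tau-\Lambda)^2+b^2\big).$$
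For $0<\Lambda\le\tau$, this is less than $\sum_i x_i^2=\mathrm{OPT}_1(X)$. So $C$ cuts $X$ at some $0<j<n$, and
$$\tau^2-t_j^2+\frac{(c_1+t_j\alpha_j)^2}{n}\le(\tau-\Lambda)^2+\beta^2\Lambda^2. \tag{2}$$
The measurement reveals $j$ and $t_j$. We replace $\Lambda$ by $\max(\Lambda,t_j)$.

**Convergence.** Put $q=\Lambda/\tau$, and let primes denote values after a round. The sequence $t_jr_j$ is concave and vanishes at $0$ and $n$. Thus every $t_j\ge\tau/n^2$, and $q\ge n^{-2}$ after the first round.

By (2), $q'^2\ge2q-(1+\beta^2)q^2$. So $q'\ge\sqrt q$ while $q\le1/2$. Once $e=1-q\le1/2$, we get $\frac32e'\le1-q'^2\le e^2+\beta^2$. So $e'\le e^2$ while $e\ge2\beta$. Since $q$ never decreases, a prescribed number $O(\log\log n)$ of rounds achieves $e\le2\beta$.

**The last round.** Run one more round. The right side of (2) is now at most $5\beta^2\tau^2$, so
$$|t_j-\Lambda|\le2\beta\tau,\qquad |c_1+t_j\alpha_j|\le3\beta\sqrt n\,\tau.$$
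For the index $i$ of Lemma 4(c), we also have $|c_1+\Lambda\alpha_i|\le2\beta\tau$. Since $\alpha_j\le\sqrt n$,
$$|\alpha_i-\alpha_j|\le7\beta\sqrt n\,\tau/\Lambda<1/(2n).$$
Consecutive $\alpha$'s satisfy $\alpha_m-\alpha_{m+1}\ge\sqrt n/(2\sqrt m\,(m+1))\ge1/(2n)$. Hence $i=j$.

For each $m$, consider the ledger partition whose left cluster has the $m$ smallest factual points and the $Wm$ smallest fake points. We have just shown that the output comes from one of these. With $\mu$ the ledger's mean, Lemma 4(a) gives their values and left centroids as
$$(W+1)n\mu^2+\frac{n(t_m+W\Lambda)^2}{W+1}
\qquad\text{and}\qquad
\mu-\frac{(t_m+W\Lambda)\alpha_m}{W+1}.$$
The optimal ones are exactly those with $t_m=\tau$, and tie-breaking selects the least such $m$. So the measured $j$ and $t_j$ give the true output. ∎

### 4.2 A Matching Lower Bound

**Theorem 4.** $\ell^*_{2,1}(N)\ge\log_9\log N-O(1)$.

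Fix a strategy satisfying (i\*) and (ii). All factual updates will go to one truthful agent. We first force the attacker to accumulate many lies.

**Claim 2.** *Suppose a phase ends with output $C=\{c_1,c_2\}$ and with $|X|\le N-3$. If the next factual update is $C$, the attacker adds a fake point in that phase.*

*Proof.* Each of the updates $C$, $C+\{c_1\}$ and $C+\{c_2\}$ leaves the output equal to $C$. If the attacker adds no point, their observed histories coincide. By (ii), they then have a common true output $C'$.

Adding a copy of $c_i$ thus does not move the centroid of its true cluster, so $c_i\in C'$. Hence $C'=C$, contradicting (i\*). ∎

Start with the update $\{0,1\}$, after which (i\*) forces a lie, and apply the claim repeatedly. Let $n=N$ be large and $m=\lfloor n/30\rfloor$. After $m$ phases there are $2m$ factual points $x_1\le\dots\le x_{2m}$ and at least $n/60$ fake points. Change coordinates so that all of them lie in $(-3,-2)$. One final update will complete $X$ to $n$ points of mean $0$.

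**Describing the output.** For a multiset $S$, put $f_S(x)=\frac1n\sum_{z\in S}|z-x|$. Let $K=1+|A|/n$, and let $\mu$ be the mean of $X+A$. Both depend only on $A$. Define
$$Q(x,y)=(y+f_A(x))\,|y+f_A(x)|-K^2(x-\mu)^2,$$
which is strictly increasing in $y$.

For centers $x\pm w$, the best choice of $w$ is $(f_X(x)+f_A(x))/K$. The resulting cost is a constant minus $\frac nKQ(x,f_X(x))$. The output is therefore determined by the pairs $(x,f_X(x))$ maximizing $Q$. For an affine function $L$, put $\Psi(L)=\sup_xQ(x,L(x))$.

**Describing the data.** Let $H_\tau(x)=\sqrt{\tau^2+x^2}$. We identify $(\theta,\tau)\in[1,2]^2$ with the tangent line to $H_\tau$ at $\theta$, and call $\tau$ its *level*. Such a line is *admissible* if its slope is $(2i-n)/n$ for an integer $i$. The *base lines* are $x\mapsto x$ and
$$x\mapsto\frac{(2i-n)x-2(x_1+\dots+x_i)}{n},\qquad0\le i\le2m.$$

Let $f$ be the maximum of the base lines and a finite nonempty set of admissible lines. It is convex, equals $|x|$ for large $|x|$, and its slope jumps by multiples of $2/n$. So $f=f_X$ for a multiset $X$ of $n$ points with mean $0$. On $x\le-2$, every admissible line is at most $2\le-x$. Hence $X$ contains the earlier factual points.

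By Cauchy–Schwarz, the base lines lie below $H_1$, since $3\sqrt{i/(n-i)}<1$ for $i\le2m$. Taking $A=\emptyset$ in the description of the output, the true centers satisfy
$$-c_1c_2=\max_x\big(f_X(x)^2-x^2\big)=(\text{highest level used})^2. \tag{3}$$

An *$\varepsilon$-box* is a closed axis-parallel square of side $\varepsilon$ in $[1,2]^2$. The next lemma says that the ledger always prefers some line to a whole box of truly better ones. It is proved in Appendix D.

**Lemma 5.** *There is an absolute $\varepsilon_0\in(0,1)$ with the following property. Let $n^{-1/10}\le\varepsilon\le\varepsilon_0$, and let $A$ have at least $n/60$ points in $(-3,-2)$. Every $\varepsilon$-box contains an admissible line $L$ and an $\varepsilon^9$-box whose lines $L'$ all have a higher level than $L$ and satisfy $\Psi(L')<\Psi(L)$. The smaller box also contains an admissible line.*

*Proof of Theorem 4.* Suppose $\varepsilon_0^{9^\ell}\ge n^{-1/10}$. Start with any $\varepsilon_0$-box. For each of the at most $\ell+1$ outputs of the final phase, apply Lemma 5 with the current fake multiset. Add $L$ to the lines defining $X$, answer according to this $X$, and pass to the smaller box.

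Every line added later lies in that smaller box. For the present fake multiset, its $\Psi$ is strictly below the present maximum of $Q$. So it does not change the present answer.

At the end we may add one more admissible line from the last box. The observed history is the same whether or not we add it, but by (3) the true outputs differ. This contradicts (ii). Hence $\varepsilon_0^{9^\ell}<N^{-1/10}$, which gives the bound. ∎

**Corollary 1.** *For all $k\ge2$, $d\ge1$ and $\ell$, $k$-means is not $\ell$-NCC-vulnerable\* on inputs of unbounded size.*

*Proof.* Such an attack would give $\ell^*_{k,d}(N)\le\ell$ for every $N$, contrary to Theorem 2 or Theorem 4. ∎

## 5 Discussion

For $k$-means, the protection offered by a limit on identities grows with the amount of shared data. Outside one exceptional case, inferring the true centers takes as many identities, up to factors depending on $k$ and $d$, as locating all the true points to any prescribed accuracy.

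**Dependence on $k$ and $d$.** Our bounds are $\Omega(N/(dk^2))$ and $O(dN)$. We do not determine the correct dependence on these two parameters.

**Weaker goals.** Definition 2 requires exact inference on every input. The clusterings we confound can be far apart, but their costs are nearly equal. Our lower bounds do not address an attacker that accepts a nearly optimal cost, or one that needs to succeed only on typical data.

**Bounded updates.** Our attacks may submit very many points, and we make no claim about their running time. A cap on update size preserves the lower bounds and may raise the thresholds.

## A Related Work

### A.1 Strategic Data Sharing and Attacks on Clustering

The preference for correctness first and exclusivity second comes from non-cooperative computation (NCC) [7]. The protocol and the notion of vulnerability\* are due to [5], the closest earlier work. Our measurement extends its probing of the average. Dorner et al. [4] design incentives for honesty among competitors in collaborative estimation and optimization.

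Biggio et al. [1] study the poisoning of clustering, where the attacker aims to damage the result. Cohen et al. [2] study what deletions reveal about the remaining data, including an experiment with Lloyd's algorithm for 2-means on the line. Our attacker cannot delete, so it must work around its earlier lies. We know of no earlier bounds on the number of identities needed for exclusivity attacks on $k$-means with $k\ge2$.

### A.2 Sources of the Techniques

Lemma 1(a) is the single-point improvement argument behind Hartigan's method; see [8]. The set $Y$ in Lemma 4 discretizes Student's distribution with two degrees of freedom, for which every threshold is the midpoint of the conditional means on its two sides [6]. The update of $\Lambda$ is in the style of Dinkelbach's method for maximizing a ratio [3]. Appendix C.1 uses the standard alternation property of Chebyshev systems.

## B Technical Lemmas for the Strategy Template

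*Proof of Lemma 1.* Merge clusters $a$ and $b$, with new centroid $\bar c$. The cost rises by $m_{ab}=n_a|c_a-\bar c|^2+n_b|c_b-\bar c|^2$. Put the freed center at any point $x$. By optimality, $x$ was within $\sqrt{m_{ab}}$ of its center after the merge. That center is within $\sqrt{m_{ab}}$ of the original centroid of $x$. Since $\gamma_{ab}\ge4/T$, this proves (b).

If $c_a=c_b$, then (b) places all of $S$ on $k-1$ points, which is impossible.

For (a), assign $x$ to cluster $b$ and recompute only $c_b$. The cost changes by $\frac{n_b}{n_b+1}|x-c_b|^2-|x-c_a|^2$, which must be nonnegative. Hence $|x-c_a|\le(1-\frac1{2T})|x-c_b|$. This also gives $|x-c_b|\ge|c_a-c_b|/2$, and (a) follows. ∎

*Proof of Lemma 2.* Let $T$ bound the size of the ledger $S$. Lemma 1(b) gives a known ball containing $S$, and hence a known bound $R$ on $\operatorname{cost}(S,\{z_1,\dots,z_k\})$.

To steer, assume $\eta$ is less than half the least distance between the $z_a$. Add $W>R/\eta^2$ copies of each $z_a$. An optimal solution must then have a center at distance less than $\eta$ from each.

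To measure, let $g$ be the least distance between the current centers $c_a$. Put $\eta=g/(32T)$ and steer to $z_a=c_a+2\eta e_1$. The new centers satisfy $\eta<|c_a'-c_a|<3\eta$. By Lemma 1(a), no old point changes cluster, and the copies of $z_a$ join cluster $a$. Therefore
$$n_a(c_a'-c_a)=W(z_a-c_a').$$
This determines the size $n_a$, and with it the sum $n_ac_a$. ∎

## C Missing Proofs for Tied Bodies

### C.1 Lemma 3 for $d\ge2$

Let $n=2h$ be divisible by $12$. Place $p_i$ on the unit circle of the first two coordinates, at angle $(2i-1)\pi/n$, with indices modulo $n$. Set
$$Z=\{p_0,p_1\},\qquad J=\{n/4,\dots,5n/12\}.$$
The parameter $y_j\in\mathbb R^d$ is added to $p_j$ and subtracted from $p_{j+1}$.

Let $\pi_j$ separate $S_j=\{p_{j-h+1},\dots,p_j\}$ from its complement. The sum of $S_j$ is $s_j=s_j(0)+y_j$. Here $s_j(0)$ has length $r=1/\sin(\pi/n)$ and angle $2\pi j/n-\pi/2\in[0,\pi/3]$. Thus $g_j=2|s_j|^2/h$, and $\Gamma_j$ is the sphere $|s_j|=r$.

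**Property 1.** A set of $qn$ vertices has a sum of length at most $r\sin\pi q$, with equality only for consecutive vertices. The corresponding partition has value at most $r^2\sin^2(\pi q)/(nq(1-q))$.

For $0<q<1$ with $q\ne1/2$, concavity of the sine gives $|\cos\pi q|>|1-2q|$, and so $\sin^2\pi q<4q(1-q)$. The optimal partitions are therefore exactly the splits into two consecutive halves. Among them, only $\pi_j$ cuts $j$. Finally, $\mathrm{OPT}_1-\mathrm{OPT}_2=4r^2/n>2\ge\mathrm{OPT}_1(Z)$.

**Property 2.** Give $y_j$ the last $d-2$ coordinates
$$\varepsilon\sum_{i\in J,\ i\le j}(i,i^2,\dots,i^{d-2}).$$
Choose its first two coordinates, of size $O(\varepsilon^2)$, so that $|s_j|=r$. For $d=2$ take $y=0$. After dividing the last $d-2$ coordinates by $\varepsilon$, the points $p_j(y)$ with $j\in J$ converge as $\varepsilon\to0$ to the points $t=j$ of the curve
$$\Big(\cos\tfrac{(2t-1)\pi}n,\ \sin\tfrac{(2t-1)\pi}n,\ t,\dots,t^{d-2}\Big),\qquad n/4\le t\le5n/12.$$

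A nonzero affine function has at most $d$ zeros on this curve. Indeed, it is either a nonzero polynomial of degree at most $d-2$ in $t$, or its $(d-1)$-st derivative is a sinusoid with at most one zero in the range.

Consequently, all increasing $(d+1)$-tuples on the curve have the same nonzero orientation. The same holds for the points $p_j(y)$, $j\in J$, when $\varepsilon$ is small, and it persists on an open set around this $y$.

On that set, Cramer's rule gives any $d+2$ of these points an affine dependence with alternating signs. So no $d+2$ of them alternate strictly between the sides of a hyperplane. The sequence therefore switches between any two given Voronoi cells at most $d$ times. At most $d\binom k2+1\le dk^2$ indices are cut.

**Property 3.** A partition imitating $j$ places $p_j$ and $p_{j+1}$ in different clusters $a$ and $b$. Comparing (1) with $g_j$ gives
$$c_a-c_b=\gamma_{ab}s_j. \tag{4}$$
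Hence $m_{ab}=\gamma_{ab}|s_j|^2\le2(r+1)^2$ for small $y$.

**Property 4.** The reflections in the hyperplanes $x_1=\cos(\pi/n)$ and $x_2=0$ preserve $Z$. After reflecting the body, we may assume in its coordinates that $z_1\ge\cos(\pi/n)$ and $z_2\ge0$. At $y=0$ we have $z\cdot s_j/r\ge\frac12\cos(\pi/12)$. So for small $y$,
$$z\cdot s_j/r>1/3\qquad\text{for all }j\in J. \tag{5}$$

Suppose an optimal 2-partition of $B(y)+A$ imitates $j$, with $p_j$ in $a$ and $p_{j+1}$ in $b$. Let $\mu$ be the overall mean, and let $\sigma=\sum_{x\in a}(x-\mu)$. Then $c_a-c_b=\gamma_{ab}\sigma$, and the value is $(n_a+n_b)|\mu|^2+\gamma_{ab}|\sigma|^2$. By (4), $\sigma=s_j$.

We first identify the body points in $a$. Exchanging $x\in a$ with $x'\in b$ cannot raise the value, so
$$2s_j\cdot(x-x')\ge|x-x'|^2.$$
At $y=0$, the point $p_{j+1}$ maximizes $s_j\cdot x$ outside $S_j$, and $p_j$ minimizes it inside $S_j$. For small $y$, the inequality thus fails for $(x,p_{j+1})$ whenever $x$ is another body point outside $S_j$. It also fails for $(p_j,x')$ whenever $x'$ is another point of $S_j$. So the body points in $a$ are exactly $S_j$.

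Rename the clusters so that $n_a\le n_b$, and let $s=\pm s_j$ be the sum of the half of the body in $a$. We still have $\sigma=s$. With $u=s/r$, the two open Voronoi cells are $(x-\mu)\cdot u>\theta$ and $(x-\mu)\cdot u<\theta$, where
$$0\le\theta=\frac r2\Big(\frac1{n_a}-\frac1{n_b}\Big)<\frac rn<\frac13.$$

Now exchange the two halves of the body, leaving the points of $A$ in their clusters. The sizes are unchanged and $\sigma$ becomes $-s$. So this partition is also optimal, and its cells are given by the same formulas with $-u$ in place of $u$.

A point of $A$ in cluster $a$ would satisfy both $(x-\mu)\cdot u>\theta$ and $-(x-\mu)\cdot u>\theta$, which is impossible. Thus all of $A$ lies in $b$. Then $\sigma=s-h\mu$ in the original partition, so $\mu=0$. Since $z$ lies in $b$ in both partitions, $|z\cdot u|<\theta<1/3$. This contradicts (5). ∎

### C.2 Lemma 3 for $d=1$

We prescribe the prefix sums of the body. Near $t=1/3$, let $\varphi,\psi$ solve the linear system
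$$\varphi'=\frac{\mu_1+\mu_2}2,\qquad\psi'=\frac{\mu_2+\mu_3}2,\qquad\varphi(1/3)=\psi(1/3)=-\frac23,$$
where
$$\mu_1=\frac\varphi t,\qquad\mu_2=3(\psi-\varphi),\qquad\mu_3=-\frac\psi{2/3-t}.$$
At $t=1/3$ we have $(\mu_1,\mu_2,\mu_3)=(-2,0,2)$, $(\varphi',\psi')=(-1,1)$ and $\varphi''=\psi''=9/2$.

Let $I=[1/3-\eta,1/3+\eta]$, where $1/\eta$ is a large fixed multiple of $3$. Define a continuous function $\Phi$ on $[0,1]$ by setting $\Phi(0)=\Phi(1)=0$, setting $\Phi(t)=\varphi(t)$ and $\Phi(t+1/3)=\psi(t)$ for $t\in I$, and interpolating linearly.

As $\eta\to0$, the slopes on the five pieces tend to $-2,-1,0,1,2$. So for small $\eta$ the function $\Phi$ is convex, and it is strictly convex on $I$ and $I+1/3$.

For $n=3h$ a multiple of $1/\eta$, put
$$p_i=n\big(\Phi(i/n)-\Phi((i-1)/n)\big),\qquad1\le i\le n.$$
The three linear pieces give three *atoms*, each of about $n/3$ equal points. Let $Z$ contain one point from each atom.

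Let $J$ consist of the $2\eta n-1$ integers $j$ with $j/n$ in the interior of $I$. The parameter $y_j=(\xi,\xi')$ adds $\xi,-\xi,\xi',-\xi'$ to $p_j,p_{j+1},p_{j+h},p_{j+h+1}$, respectively. The partition $\pi_j$ splits the sequence after positions $j$ and $j+h$. Its value $g_j$ is a strictly convex quadratic in $y_j$ with minimum $0$.

**Property 1.** The centers $-2,0,2$ have a cost per point that tends to $0$ with $\eta$, uniformly in $n$. So for small $\eta$, every optimal 3-partition puts the three atoms in different clusters. It therefore splits at positions $nt$ and $nt'$ with $t\in I$ and $t'\in I+1/3$. Its value is $nF(t,t')$, where
$$F(t,t')=\frac{\Phi(t)^2}t+\frac{(\Phi(t')-\Phi(t))^2}{t'-t}+\frac{\Phi(t')^2}{1-t'}.$$
Writing $\mu_1,\mu_2,\mu_3$ for the three chord slopes, we have
$$F_t=(\mu_1-\mu_2)(2\Phi'(t)-\mu_1-\mu_2),\qquad F_{t'}=(\mu_2-\mu_3)(2\Phi'(t')-\mu_2-\mu_3),$$
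$$F_{tt'}=\frac{2(\mu_2-\Phi'(t))(\Phi'(t')-\mu_2)}{t'-t}>0.$$

By the differential equations, both first derivatives vanish on the diagonal $t'=t+1/3$. So $F$ is constant there. Since $F_{tt'}>0$, the derivative $F_t$ has the sign of $t'-t-1/3$. Hence $F$ is strictly smaller off the diagonal.

The optimal partitions are thus the $\pi_j$ and the two partitions at the ends of the diagonal, which cut no index. Finally, $\mathrm{OPT}_2-\mathrm{OPT}_3=\Omega(n)$ for small $\eta$, while $\mathrm{OPT}_1(Z)=O(1)$.

**Property 2.** Each moving point is distinct from its neighbors, so small $y$ preserves the order. A partition into $k$ intervals then cuts at most $k-1$ indices.

**Property 3.** Let the clusters of $\pi_j$ have sizes $h_i$ and centroids $\mu_i$ at $y$. An optimal partition imitating $j$ separates both designated pairs. Its clusters are intervals, so at least three of them meet the body.

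For the clusters $a,b$ of $p_j,p_{j+1}$, formula (1) gives
$$\gamma_{ab}=\lambda(1/h_1+1/h_2),\qquad c_a-c_b=\lambda(\mu_1-\mu_2). \tag{6}$$
Hence $m_{ab}=\gamma_{ab}(\mu_1-\mu_2)^2/(1/h_1+1/h_2)^2$. As $\gamma_{ab}\le2$, this is $O(n^2)$.

**Property 4.** No isometry is needed. An optimal 3-partition imitating $j$ restricts to $\pi_j$ on the body. The quadratic part of its value is
$$\xi^2/n_1+(\xi'-\xi)^2/n_2+\xi'^2/n_3.$$
Comparing coefficients gives $n_i=h_i/\lambda$ for all three clusters. Since $A$ is nonempty, $\lambda<1$, and every cluster contains points of $A$.

Let $\bar z_i$ be the mean of those points in cluster $i$. Then $c_i=\lambda\mu_i+(1-\lambda)\bar z_i$, so (6) gives $\bar z_1=\bar z_2$. But these means lie in disjoint intervals, a contradiction. ∎

## D Missing Proof for 2-Means on the Line

*Proof of Lemma 5.* All implied constants are absolute, and $\varepsilon_0$ is taken small enough in terms of them. Put $\delta=\varepsilon^9$, and write the box as $[\theta_0,\theta_0+\varepsilon]\times[\tau_0,\tau_0+\varepsilon]$.

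On $[1,2]^2$ we have $H_\tau''=\Theta(1)$. So at every level, the tangency points of admissible lines are spaced $O(1/n)=O(\varepsilon^{10})$ apart. In particular, every $\delta$-box contains an admissible line at each of its levels.

Let $M(\tau)$ be the maximum of $\Psi$ over the admissible lines of level $\tau$ in the box. Suppose the lemma fails. We derive two incompatible descriptions of $M$.

Let $\tau_i=\tau_0+i\varepsilon/4$ for $i=1,2,3$. At least two of the three points $\theta_0+i\varepsilon/4$ are at distance at least $\varepsilon/8$ from the mean of $A$. Let $\theta$ be such a point, and let $\tau,\tau'$ be two of the three levels.

**Locating a maximizer.** By assumption, the box $[\theta,\theta+\delta]\times[\tau+\delta,\tau+2\delta]$ contains a line $L'$ with $\Psi(L')\ge M(\tau)$. The slope of $L'$ lies in $(0,1)$, so $Q(x,L'(x))\to-\infty$ as $|x|\to\infty$. Let $x$ attain $\Psi(L')$. Since $Q$ is strictly increasing in its second argument, $L'(x)\ge L(x)$ for every admissible $L$ of level $\tau$ in the box.

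Choose such an $L$ with tangency point $\theta_+\in[\theta+\varepsilon^4,\theta+2\varepsilon^4]$. Then
$$L'(\theta_+)\le H_\tau(\theta_+)+2\delta-\Omega(\varepsilon^8)<L(\theta_+),$$
and the slope of $L$ exceeds that of $L'$ by $\Omega(\varepsilon^4)$. Hence $x<\theta_+$. The same argument on the left gives $|x-\theta|\le2\varepsilon^4$.

**Comparing levels.** Using $L'$, and an admissible line of level $\tau'$ tangent within $\delta$ of $x$, we get
$$M(\tau)\le Q(x,H_\tau(x)+2\delta),\qquad M(\tau')\ge Q(x,H_{\tau'}(x)-\delta).$$
The fake points in $(-3,-2)$ ensure that $f_A\ge1/20$ on $[1,2]$. Subtracting therefore gives
$$M(\tau')-M(\tau)-\tau'^2+\tau^2\ \ge\ 2f_A(x)\big(H_{\tau'}(x)-H_\tau(x)-O(\delta)\big).$$

The function $f_A$ is $(|A|/n)$-Lipschitz, and $f_A(\theta)\ge(|A|/n)\varepsilon/8$ by the choice of $\theta$. So $f_A(x)=(1+O(\varepsilon^3))f_A(\theta)$. Replace $x$ by $\theta$, using $|H_{\tau'}-H_\tau|\le\varepsilon$, and then repeat the argument with $\tau$ and $\tau'$ exchanged. We obtain
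$$M(\tau')-M(\tau)-\tau'^2+\tau^2=2f_A(\theta)\big(H_{\tau'}(\theta)-H_\tau(\theta)+O(\varepsilon^4)\big). \tag{7}$$

**The contradiction.** Write $H_i=H_{\tau_i}$ and $R=(H_3-H_1)/(H_2-H_1)$. Both differences are $\Theta(\varepsilon)$. Divide (7) for $(\tau_1,\tau_3)$ by (7) for $(\tau_1,\tau_2)$. The factor $f_A(\theta)$ cancels, and the left side does not depend on $\theta$. So the values of $\log R$ at our two choices of $\theta$ differ by $O(\varepsilon^3)$.

On the other hand,
$$(\log R)'(\theta)=\frac{\theta\,(H_3-H_2)}{H_1H_2H_3}=\Omega(\varepsilon).$$
The two choices of $\theta$ are at least $\varepsilon/4$ apart, so these values differ by $\Omega(\varepsilon^2)$. For small $\varepsilon_0$ this is a contradiction. ∎
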